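# The limit of repeated generalized coefficient strengthening for mixed integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Generalized coefficient strengthening (GCS) derives a cutting plane from one inequality and the variable bounds. We ask what it achieves on a bounded rational program when applied, round after round, to all nonnegative combinations of the current inequalities, without slack variables. Each round is easy to separate, and the process terminates if at most one integer variable is non-binary. In contrast, with two three-valued variables and otherwise binary ones, every effectively closed compact convex set occurs, up to an affine embedding, as a face of the limit. For one fixed program of this kind, it is undecidable whether a given rational point is ever cut off. With three four-valued variables and a fixed number of binary ones, termination is undecidable, and so is the distinction between closing all of the gap and none of it.

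**Keywords** Mixed integer programming · Cutting plane method · Coefficient strengthening · Closure · Undecidability

## 1 Introduction

We study the mixed integer program (MIP)

$$\min\{c^Tx:\ Ax\le\beta,\ l\le x\le u,\ x\in\mathbb Z^p\times\mathbb R^{n-p}\},\tag{1}$$

with rational data and finite bounds, which are integral for the $p\ge1$ integer variables. Let $B=\{x:l\le x\le u\}$ and $P=\{x\in B:Ax\le\beta\}$.

Chen, Chen, Yang and Dai [1] turned coefficient strengthening, a presolving rule [2,3], into a family of cuts called generalized coefficient strengthening (GCS) inequalities. The family contains the residual capacity inequalities [4], and for one row it is separated by an extension of the algorithm in [5]. As future work, [1] suggests deriving the cuts from aggregated rows. Since a cut is itself a row, it is natural to ask what is obtained by aggregating and strengthening repeatedly. As in [6], we take an aggregation to be a nonnegative combination of inequalities. We write $P^t$ for the relaxation after $t$ full rounds and put $P^\infty=\bigcap_tP^t$.

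For the standard cutting planes, the corresponding limit is a rational polytope. Chvátal cuts reach the integer hull of a bounded pure integer program in finitely many rounds [7], and lift-and-project cuts do so for mixed 0-1 programs [8]. Split cuts may need infinitely many rounds [9], but they converge to the mixed integer hull [10,11]; see [12] for more general closures. In presolving, bound tightening for linear constraints in continuous variables may not terminate, yet its limit is found by linear programming [13].

The GCS limit behaves very differently. We prove the following.

1. The process terminates if only the classical rule is used, if at most one integer variable is non-binary, or if no column of $A$ has entries of both signs (Propositions 4 and 5).
2. Up to rational affine embeddings, the intersections of $P^\infty$ with faces of $P$ are exactly the effectively closed compact convex sets. All of them arise from pure integer programs with two three-valued variables and otherwise binary ones. Membership in $P^\infty$ is undecidable for one fixed such program (Theorem 1 and Corollary 1). By the first item, the number two is best possible.
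3. With three four-valued variables and otherwise binary ones, it is undecidable whether the process reaches the integer hull in finitely many rounds or runs forever without improving the dual bound. The limiting dual bounds of such programs are exactly the left-computable real numbers (Theorems 2 and 3).

In the programs of items 2 and 3, every variable bound is attained by a feasible point, so no bound can be tightened.

The closest earlier work on repeated strengthening is that of Andersen and Pochet [14], who use it to replace constraints by dominating ones. For binary variables the classical rule is known as saturation, and its combination with aggregation is studied as a proof system in [15]. Our description of one round is a one-sided version of the disjunctive characterizations in [16,17]. Undecidability for products of matrices is well known [18], and we borrow the idea of evaluating Diophantine polynomials by products of matrix powers from that literature; see [19]. The main new step is to show that GCS rounds simulate such products exactly inside a bounded integer program. We know of no earlier study of the GCS limit.

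Section 2 describes one round geometrically, and Sect. 3 treats the terminating cases. Section 4 contains the simulation, from which Sect. 5 derives the main results. Open questions are collected in Sect. 6.

Throughout, $I=\{1,\dots,p\}$, $\mathbb N=\{0,1,2,\dots\}$ and $\mathbf 1$ is the all-ones vector. An integer variable is *non-binary* if $u_j-l_j\ge2$. The bounds are *tight* if each of them is attained by a feasible point of (1). A compact convex set is *effectively closed* if it is the intersection of a recursively enumerable family of closed rational half-spaces. A real number is *left-computable* if it is the supremum of a computable sequence of rationals.

## 2 Generalized coefficient strengthening closure

We first restate the GCS inequality. Given $a^Tx\le b$, put $y_i=u_i-x_i$ if $a_i>0$ and $y_i=x_i-l_i$ if $a_i<0$. Either choice is allowed if $a_i=0$. Then $y\ge0$ on $B$, and the inequality takes the form

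$$\sum_i d_iy_i\ge\Delta,\qquad d_i=|a_i|,\quad \Delta=\max_{x\in B}a^Tx-b.\tag{2}$$

Suppose that $j\in I$ and $rd_j<\Delta<(r+1)d_j$ for some $r\in\{0,\dots,u_j-l_j-1\}$. In these variables, the GCS inequality of [1, Propositions 2 and 3] is

$$\sum_{i\ne j}d_iy_i\ge\rho\,(r+1-y_j),\qquad \rho=\Delta-rd_j.\tag{3}$$

Classical coefficient strengthening is the case $r=0$.

For a polytope $P\subseteq B$, the *GCS closure* $G(P)$ consists of the points of $P$ that satisfy (3) whenever (2) is valid for $P$. By linear programming duality, this means aggregating the rows and bounds of $P$. It includes the dropping of terms used in [1]. The *classical closure* $G_0(P)$ uses only $r=0$. Keeping $B$ fixed, we set $P^0=P$ and $P^{t+1}=G(P^t)$. The process *terminates* if $P^{t+1}=P^t$ for some $t$.

Let $x\in B$. A *pair* of $x$ is an element $(j,k)\in I\times\mathbb Z$ with $0<|x_j-k|<1$, and its *weight* is $\lambda=1-|x_j-k|$. A *witness* for this pair is a point $v\in\mathbb R^n$ with $v_j=k$ and

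$$\lambda(v-l)\le x-l,\qquad \lambda(u-v)\le u-x.\tag{4}$$

Condition (4) says that $x=\lambda v+(1-\lambda)q$ for some $q\in B$. Here $q_j$ is the other integer adjacent to $x_j$, so (4) holds automatically in coordinate $j$. Moreover, every witness $v\in B$ satisfies

$$x_i\in\{l_i,u_i\}\ \Longrightarrow\ v_i=x_i.\tag{5}$$

**Proposition 1** *A point $x\in P$ lies in $G(P)$ if and only if every pair of $x$ has a witness in $P$. The same holds for $G_0(P)$ with the pairs restricted to $k\in\{l_j,u_j\}$.*

*Proof* Suppose that the witnesses exist. Consider an inequality (3) derived from a valid inequality (2), and write $\theta=\sum_{i\ne j}d_iy_i(x)$. There are three cases.

(i) If $y_j(x)\ge r+1$, then (3) holds because $\theta\ge0$.

(ii) If $y_j(x)\le r$, then $\theta\ge\rho+d_j(r-y_j(x))\ge\rho(r+1-y_j(x))$.

(iii) If $r<y_j(x)<r+1$, let $k$ be the value of $x_j$ at which $y_j=r$. The pair $(j,k)$ has weight $\lambda=r+1-y_j(x)$. For a witness $v\in P$, (4) and (2) give
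$$\theta\ge\lambda\sum_{i\ne j}d_iy_i(v)\ge\lambda(\Delta-rd_j)=\lambda\rho.$$

Hence $x\in G(P)$.

Conversely, suppose that $(j,k)$ has no witness in $P$. Its witnesses form a compact convex set, so some inequality (2) is valid for $P$ and violated by all of them. One witness is given by $v_j=k$ and $y_i(v)=y_i(x)/\lambda$ for $i\ne j$. Put $r=y_j(v)\in\mathbb N$ and $\rho=\Delta-rd_j$. With $\theta$ as above, the violation reads

$$0\le\theta<\lambda\rho.\tag{6}$$

Since $x$ satisfies (2),
$$d_j(y_j(x)-r)\ge\rho-\theta>(1-\lambda)\rho>0.$$
As $|y_j(x)-r|=1-\lambda$, we obtain $y_j(x)=r+1-\lambda$ and $0<\rho<d_j$. Also $r<y_j(x)\le u_j-l_j$. Thus (3) is a GCS inequality, and $x$ violates it by (6).

Finally, $r=0$ in case (iii) gives $k\in\{l_j,u_j\}$. In the converse, $k\in\{l_j,u_j\}$ and $r<u_j-l_j$ give $r=0$. This proves the statement on $G_0$. □

**Proposition 2** *For a rational polytope $P\subseteq B$, one can compute finitely many rational GCS inequalities that describe $G(P)$ within $P$. Separation over $G(P)$ takes polynomial time.*

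*Proof* Fix $j$, $r$ and the choice of the variables $y_i$. The vectors $(d,\Delta)$ with $d\ge0$ and $rd_j\le\Delta\le(r+1)d_j$ for which (2) holds at every vertex of $P$ form a rational polyhedral cone. The coefficients of (3) are linear in $(d,\Delta)$, so the generators of this cone suffice. A generator with $\rho\in\{0,d_j\}$ gives an inequality already valid for $P$. Every other generator gives a GCS inequality.

A point of $P$ has at most $2p$ pairs, and finding a witness in $P$ is a linear program. If it is infeasible, a Farkas certificate supplies the inequality (2) used in the proof of Proposition 1. □

Thus the polytopes $P^t$ are computable. A point of $P$ lies outside $P^\infty$ exactly when finitely many aggregation and GCS steps cut it off. Feasible points have no pairs, so every $P^t$ contains the mixed integer hull.

*Example 1* Let $B=[-1,1]^2$, $p=2$ and $P=\operatorname{conv}\{(\frac12,0),(0,\frac12),(1,1)\}$. The pairs of $(\frac12,0)$ have the witnesses $(0,\frac12)$ and $(1,1)$. By symmetry and convexity, $G(P)=P$, although $(1,1)$ is the only feasible point. The two fractional vertices are witnesses for each other. Section 4 passes data around such cycles.

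The lower bounds in Example 1 are not tight. The next construction removes this defect. Add a binary variable $x_0$, use the box $[0,1]\times B$, and for $K\subseteq B$ put
$$\Lambda(K)=\operatorname{conv}\big((\{0\}\times K)\cup(\{1\}\times B)\big).$$

**Proposition 3** *If (1) is feasible, then the program with relaxation $\hat P=\Lambda(P)$ has tight bounds, and $\Lambda(P^t)\subseteq\hat P^{\,t}\subseteq\Lambda(P^{t-1})$ for all $t\ge1$.*

*Proof* The vertices of $\{1\}\times B$ are feasible, and so is some point with $x_0=0$. Hence the bounds are tight. By (5), Proposition 1 and induction, $\hat P^{\,t}\cap\{x_0=0\}=\{0\}\times P^t$. Together with $\{1\}\times B\subseteq\hat P^{\,t}$, this gives the first inclusion.

A point of $\hat P^{\,t}$ with $0<x_0<1$ has a witness in $\{0\}\times P^{t-1}$. It is a convex combination of this witness and a point of $\{1\}\times B$, which gives the second inclusion. □

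*Remark 1* By compactness, $\hat P^\infty=\Lambda(P^\infty)$. The map $\Lambda$ also takes the mixed integer hull of $P$ to that of $\hat P$. Hence the process terminates, or reaches the hull, for $\hat P$ exactly when it does for $P$. If $\kappa\ge\max_Bc^Tx-\min_Bc^Tx$, then the objective $c^Tx+\kappa x_0$ preserves the linear programming (LP) value, the optimal value and the minimum over the limit. It therefore suffices to prove the results of Sect. 5 without tightness.

## 3 Finite termination

The process stops whenever chains of witnesses have bounded length.

**Proposition 4**

*(1) The iteration of $G_0$ is stationary after $p$ rounds.*

*(2) If at most one integer variable is non-binary, then $P^\infty=P^{2p-1}$.*

*Proof* For the first part, let $\psi(x)$ count the indices $j\in I$ with $l_j<x_j<u_j$. For the second, assume that only $x_1$ may be non-binary. Let $\psi(x)$ be twice the number of fractional coordinates among $x_2,\dots,x_p$, plus one if $x_1$ is fractional. In both cases, (5) shows that $\psi(v)<\psi(x)$ whenever $v\in B$ is a witness for a pair of $x$ relevant to the closure in question.

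Write $P^t$ for the iterates of that closure. We claim that $x\in P^t$ and $\psi(x)\le t$ imply $x\in P^{t+1}$. For $t=0$, the point has no relevant pairs. For $t\ge1$, each relevant pair has a witness $v\in P^{t-1}$, and $\psi(v)\le t-1$. By induction $v\in P^t$, so $x\in P^{t+1}$. The bounds $\psi\le p$ and $\psi\le2p-1$ complete the proof. □

Termination also holds when rows cannot cancel each other. This covers packing and covering programs, and the single-row set of [1] with finite bounds.

**Proposition 5** *If no column of $A$ contains both a positive and a negative entry, then the process terminates.*

*Proof* One choice of $y$ puts all rows in the form (2). Let $\delta_i=u_i-l_i$. Discard the rows with $\Delta\le0$, and scale the others so that $\Delta$, all $d_i$ and all $d_i\delta_i$ are integers.

Let $x\in P\setminus G(P)$, and let $(j,k)$ have no witness in $P$. The point with $v_j=k$ and $y_i(v)=\min\{\delta_i,y_i(x)/\lambda\}$ for $i\ne j$ is a witness in $B$. It therefore violates a row. In this row, replace $y_i$ by the constant $\delta_i$ for each $i\ne j$ with $y_i(x)/\lambda>\delta_i$. The reduced row is valid for $P$ and satisfies (6). As in Proposition 1, it yields a GCS inequality violated by $x$.

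Hence $G(P)$ is described by the rows and the GCS inequalities of their reductions. Each new inequality has the form $d'^Ty\ge\Delta'$, with the same integrality properties, $0\le d'\le d$ and $0<\Delta'\le\Delta$. The argument thus applies in every round, and only finitely many inequalities can occur. □

## 4 Simulation of switched systems by GCS rounds

We now build a polytope in which certain points have a unique witness, depending affinely on the point. One GCS round then corresponds to one step of a switched affine system.

### 4.1 Switched systems

Fix an integer $m\ge2$, and let $Q=[-1,1]^m$. A *system* consists of the following data.

- Finite sets $T\subseteq J$ and a family of subsets of $J$, called *modes*.
- For each mode $S$ and each $j\in S$, an *arc* $e=(S,j)$ from $S$ to a mode $\tau(e)$ with
$$S\setminus\{j\}\subseteq\tau(e)\subseteq(S\cup T)\setminus\{j\}.\tag{7}$$
Every mode must be entered by some arc.
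- A rational polytope $U_S\subseteq Q$ for each mode, and a rational affine map $M_e:Q\to Q$ for each arc.

Define $X^0_S=U_S$ and

$$X_S^{t+1}=\{w\in X^t_S:\ M_ew\in X^t_{\tau(e)}\text{ for every arc $e$ leaving }S\}.\tag{8}$$

Then $w\in X_S^\infty:=\bigcap_tX_S^t$ if and only if every finite walk from $S$, including the empty one, carries $w$ into the polytope of its last mode.

### 4.2 An integer program for a system

The program has a *control variable* $x_j$ for each $j\in J$, and a *register* $z^e$ of $2m$ binary variables for each arc $e$. We write $x$ for the whole vector and $z^e(x)$ for its registers. Control variables are integer and have upper bound 1. We use two types of program.

- *Type I.* Put $l_j=-1$ for $j\in T$, $l_j=0$ for $j\in J\setminus T$, and $H_0=[0,1]^J$.
- *Type II*, used only when $T=J$. Put $l_j=-2$ for all $j\in J$, and $H_0=\{\mathbf 1\}$.

Let $H$ be the set of points with control part in $H_0$ and every register in $\{z\in[0,1]^{2m}:\mathbf 1^Tz\ge m\}$. This is a polytope with 0-1 vertices.

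For $w\in Q$, put $[w]=0.45\cdot\mathbf 1+0.005\,(w,-w)\in\mathbb R^{2m}$. Note that $\mathbf 1^T[w]=0.9m$. For a mode $S$, define the point $\phi_S(w)$ as follows. Its control variables equal $0.1$ on $S$ and $0$ elsewhere. For an arc $e=(S_0,j)$, its register is

$$z^e=\begin{cases}0.9\,[M_ew],&S=S_0,\\ [w],&S=\tau(e),\\ 0.445\cdot\mathbf 1,&j\in S,\ S\ne S_0,\\ 0.455\cdot\mathbf 1,&j\notin S,\ S\ne\tau(e).\end{cases}\tag{9}$$

All register entries lie in $[0.4,0.455]$, and they are at least $0.445$ unless $e$ leaves $S$. The map $\phi_S$ is rational and affine. It is injective because some arc enters $S$. Finally, let

$$P=\operatorname{conv}\Big(H\cup\bigcup_S\phi_S(U_S)\Big).\tag{10}$$

An inequality description of $P$ can be computed from the system. Since $P$ lies in the unit cube, its integer points are vertices of $P$. No point $\phi_S(w)$ is integral, so the integer hull of $P$ is $H$.

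**Proposition 6** *Let $e=(S_0,j)$ and $S_1=\tau(e)$. Every $v\in P$ with $v_j=0$ satisfies $\mathbf 1^Tz^e(v)\ge0.9m$. Those attaining equality form a face of $P$, equal to $\phi_{S_1}(U_{S_1})$.*

*Proof* Since $x_j\ge0$ on $P$, the set $P\cap\{x_j=0\}$ is a face. It is generated by the points in (10) with $x_j=0$. At such a point, $\mathbf 1^Tz^e$ is at least $m$ on $H$, equals $0.91m$ for a mode other than $S_1$, and equals $0.9m$ for $S_1$. □

### 4.3 The effect of one round

**Proposition 7** *Let $S_0$ be a mode, $w\in Q$ and $x=\phi_{S_0}(w)$.*

*(1) For an arc $e=(S_0,j)$, the point $\phi_{\tau(e)}(M_ew)$ is a witness for the pair $(j,0)$. No other point of $P$ is a witness for this pair.*

*(2) Every remaining pair of $x$ has a witness in $H$.*

*Proof* For the first part, put $S_1=\tau(e)$. The pair $(j,0)$ has weight $0.9$. If $v\in P$ is a witness, then (4) and (9) give $z^e(v)\le[M_ew]$. The right-hand side has sum $0.9m$. Proposition 6 therefore forces $z^e(v)=[M_ew]$ and $v\in\phi_{S_1}(U_{S_1})$. Hence $v=\phi_{S_1}(M_ew)$.

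Now take $v=\phi_{S_1}(M_ew)$. Then $v_j=0$, and we check (4) in the other coordinates.

(i) For a control variable $i\ne j$, we have $0.9(1-v_i)\le0.9\le1-x_i$. If $i\notin T$, then $v_i=x_i$ by (7), so the lower condition holds. If $i\in T$, then $l_i\le-1$ and
$$0.9(v_i-l_i)\le0.09-0.9l_i\le-l_i\le x_i-l_i.$$

(ii) For every register coordinate $i$, we have $0.9(1-v_i)\le0.54\le1-x_i$.

(iii) It remains to show that $0.9z^f(v)\le z^f(x)$ for each arc $f$. For $f=e$, equality holds. If $f=(S_0,i)$ with $i\ne j$, then $i\in S_1$ and $S_1\ne S_0$ by (7). Hence $z^f(v)=0.445\cdot\mathbf 1\le[M_fw]$, as required. If $f$ does not leave $S_0$, use $0.9\cdot0.455<0.445$.

For the second part, the remaining pairs are $(j,1)$ for $j\in S_0$ and the pairs of register coordinates. Each has weight $\lambda\le0.6$. Give $v$ the control part of $x$ in Type I, and the control part $\mathbf 1$ in Type II. Set all its register entries to $2/3$. Then overwrite the coordinate of the pair by the required integer. Since $\frac23(2m-1)\ge m$, we have $v\in H$.

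In the register coordinates that were not overwritten, (4) follows from $\frac23\lambda\le0.4\le x_i$ and $\frac13\lambda\le1-x_i$. In the control coordinates that were not overwritten, $v_i=x_i$ in Type I. In Type II, $u_i-v_i=0$ and $\lambda(v_i-l_i)\le1.8\le x_i-l_i$. □

**Proposition 8** *For every mode $S$, every $w\in Q$ and every $t\in\mathbb N$,*
$$\phi_S(w)\in P^t\iff w\in X^t_S.$$
*In particular, $\phi_S(X_S^\infty)$ is the intersection of $P^\infty$ with the face $\phi_S(U_S)$ of $P$.*

*Proof* For $t=0$, apply Proposition 6 to an arc entering $S$ and use the injectivity of $\phi_S$. For the induction step, recall that $H\subseteq P^t\subseteq P$. By Propositions 1 and 7, $\phi_S(w)\in P^{t+1}$ if and only if $\phi_S(w)\in P^t$ and $\phi_{\tau(e)}(M_ew)\in P^t$ for every arc $e$ leaving $S$. This is the recursion (8). □

## 5 Universality and undecidability

### 5.1 Describing convex sets by polynomials

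We use the Davis–Putnam–Robinson–Matiyasevich theorem [20]. It states that for every recursively enumerable set $E$ of integer vectors of a fixed length, there is an integer polynomial $D$ such that $a\in E$ if and only if $D(a,\nu)=0$ for some vector $\nu$ of nonnegative integers.

Let $s\ge1$, let $E\subseteq\mathbb N\times\mathbb Z^{s+1}$ be recursively enumerable, and define

$$C_N=\Big\{\xi\in[-1,1]^s:\ a_0+\sum_{i=1}^sa_i\xi_i\ge0\text{ whenever }(N,a)\in E\Big\}.\tag{11}$$

Every effectively closed convex subset of $[-1,1]^s$ has this form.

**Proposition 9** *There are $h\ge1$ and an integer polynomial $f(N,\xi,\nu)$, affine in $\xi$, such that for every $N$,*
$$C_N=\{\xi\in[-1,1]^s:\ f(N,\xi,\nu)\ge0\text{ for all }\nu\in\mathbb N^h\}.$$

*Proof* Apply the theorem above, and write each $a_i$ as a difference of two nonnegative unknowns. This gives integer polynomials $a_i(\nu)$ and $D(N,\nu)$ with
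$$\{a:(N,a)\in E\}=\{a(\nu):\nu\in\mathbb N^h,\ D(N,\nu)=0\}.$$
Put
$$f=a_0(\nu)+\sum_{i=1}^sa_i(\nu)\xi_i+D(N,\nu)^2\sum_{i=0}^sa_i(\nu)^2.$$
If $D(N,\nu)\ne0$, then $f\ge\sum_i(a_i^2-|a_i|)\ge0$ on $[-1,1]^s$. The other values of $\nu$ give exactly the inequalities in (11). □

Fix $N$, and write $C=C_N$ and $f_\xi=f(N,\xi,\cdot)$. Let $V$ be the space of real polynomials in $\nu$ whose degree is at most the degree of $f$ in $\nu$. We identify polynomials with their coefficient vectors and put $\mathbb R^m=\mathbb R^s\times V$. The dimension $m\ge2$ does not depend on $N$. With $\mathbf e_i$ the $i$-th unit vector, define
$$\iota(\xi)=(\xi,\varepsilon f_\xi),\qquad \sigma_i(\xi,g)=\big(\xi,\ \gamma\,g(\cdot+\mathbf e_i)\big),\quad i=1,\dots,h.$$
These maps are affine. We can compute rational $\varepsilon,\gamma>0$ so small that $\iota([-1,1]^s)\subseteq Q$ and $\sigma_i(Q)\subseteq Q$ for all $i$. Let
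$$U=\{(\xi,g)\in Q:g(0)\ge0\},\qquad U^+=\{(\xi,g)\in Q:g\ge0\text{ on }\mathbb N^h\}.$$
Proposition 9 gives

$$\iota(C)\subseteq U^+\subseteq U,\qquad\sigma_i(U^+)\subseteq U^+.\tag{12}$$

The polynomial part of $\sigma_h^{\nu_h}\cdots\sigma_1^{\nu_1}\iota(\xi)$, evaluated at $0$, is a positive multiple of $f_\xi(\nu)$. Hence, for $\xi\in[-1,1]^s$,

$$\sigma_h^{\nu_h}\cdots\sigma_1^{\nu_1}\iota(\xi)\in U\ \text{ for all }\nu\in\mathbb N^h\quad\Longrightarrow\quad\xi\in C.\tag{13}$$

### 5.2 Two non-binary variables

**Theorem 1** *For a compact convex set $C\subseteq\mathbb R^s$, the following are equivalent.*

*(a) $C$ is effectively closed.*

*(b) There are a program (1), a face $F$ of its relaxation $P$ and an injective rational affine map $\phi$ with $\phi(C)=P^\infty\cap F$.*

*(c) Statement (b) holds for a pure integer program with tight bounds in which two variables range over $\{-1,0,1\}$ and all others are binary.*

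*Proof* Clearly (c) implies (b). If (b) holds, then $C=\bigcap_t\phi^{-1}(P^t\cap F)$, so (a) follows from Proposition 2.

Assume (a). After a rational scaling, $C\subseteq[-1,1]^s$, and we use the notation of Sect. 5.1. Let $J=\{0,1,\dots,h+2\}$ and $T=\{h+1,h+2\}$. The modes are the sets $S=R\cup\{j\}$ with $R\subseteq\{0,\dots,h\}$ and $j\in T$. Their arcs and polytopes are as follows.

- For $i\in R$, the arc $(S,i)$ deletes $i$ from $S$ and carries the identity map.
- The arc $(S,j)$ exchanges $j$ for the other element of $T$. It carries $\sigma_{\min R}$ if $R\ne\emptyset$ and $0\notin R$, and the identity otherwise.
- $U_S=\iota([-1,1]^s)$ if $0\in S$, and $U_S=U$ otherwise.

Condition (7) holds, and every mode is entered by an exchange arc. We claim that the mode $S^*=\{0,\dots,h+1\}$ satisfies $X^\infty_{S^*}=\iota(C)$.

Let $\xi\in C$. Along a walk from $S^*$, the vector $\iota(\xi)$ is unchanged as long as the mode contains $0$. Once deleted, $0$ never returns, and by (12) the vector stays in $U^+\subseteq U$. Hence $\iota(\xi)\in X^\infty_{S^*}$.

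Conversely, a point of $X^\infty_{S^*}$ has the form $\iota(\xi)$ with $\xi\in[-1,1]^s$. Given $\nu\in\mathbb N^h$, first delete $0$. Then, for $i=1,\dots,h$ in turn, take $\nu_i$ exchange arcs and delete $i$. This walk applies $\sigma_h^{\nu_h}\cdots\sigma_1^{\nu_1}$, so $\xi\in C$ by (13). The claim follows.

Take the Type I program of this system, with $\phi=\phi_{S^*}\circ\iota$ and $F=\phi_{S^*}(U_{S^*})$. Proposition 8 and Remark 1 give (c). □

For instance, the GCS limit of a bounded pure integer program can have an ellipse as a face. It can also have an affine copy of $\{\xi\in[0,3]^2:\xi_2\ge\exp(\xi_1)\}$ as a face, so it need not be semialgebraic.

**Corollary 1** *There is a fixed program as in Theorem 1(c) for which it is undecidable whether a given rational point of $P$ can be cut off by finitely many aggregation and GCS steps.*

*Proof* Let $K$ be a recursively enumerable, undecidable set of positive integers. Let $C$ consist of the points of $[-1,1]^2$ that satisfy
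$$\xi_2-\frac{2\xi_1}{k}+\frac1{k^2}\ge\Big(\frac1k-\frac1{k+1}\Big)^2\quad\text{for all }k\in K.$$
At $\xi^{(i)}=(1/i,1/i^2)$ with $i\ge1$ an integer, the left-hand side equals $(1/i-1/k)^2$. The inequality therefore fails exactly when $i=k$. In the program constructed for $C$, the point $\phi(\xi^{(i)})$ lies in $P$, and it lies outside $P^\infty$ if and only if $i\in K$. □

With at most one non-binary variable, the same question is decidable by Propositions 2 and 4.

### 5.3 Three non-binary variables

A third variable lets the computation affect the dual bound.

**Proposition 10** *For a family (11), one can compute from $N$ a Type II program with $J=\{1,2,3\}$ that has the following properties. Its box $B$ and integer hull $H$ do not depend on $N$.*

*(1) The minimum of $x_1$ is $0$ over $P$ and $1$ over $H$.*

*(2) There is a rational linear map $L$ with $L(B)\subseteq[-100,100]^s$ and $L(P^\infty\cap\{x_1=0\})=C_N$.*

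*(3) If $C_N=\emptyset$, then $P^t=H$ for some $t$.*

*Proof* Let $T=J$. The modes are $S_i=J\setminus\{i\}$, each with polytope $U$. For $j\ne i$, the arc $(S_i,j)$ enters $S_j$ and is denoted by $i\to j$. Condition (7) holds. Let $\pi:Q\to Q$ fix $\xi$ and permute the $h$ arguments of $g$ cyclically. The arc $1\to2$ carries $\sigma_1$, the arc $1\to3$ carries $\pi$, and the arc $2\to3$ carries $(\xi,g)\mapsto\iota(\xi)$. The other three arcs carry the identity. Since $m$ does not depend on $N$, neither do $B$ and $H$.

By (10),

$$P\cap\{x_i=0\}=\phi_{S_i}(U),\qquad P\cap\{x_i=1\}=H,\qquad i=1,2,3.\tag{14}$$

As $0\in U$, the first part follows.

We claim that the projection of each $X^\infty_{S_i}$ onto $\xi$ is $C=C_N$. By (12), all six maps preserve the set $\{(\xi,g)\in U^+:\xi\in C\}$. Hence $\iota(C)\subseteq X_{S_i}^\infty$.

Conversely, let $(\xi,g)\in X^\infty_{S_i}$. No map changes $\xi$, so a walk ending with $2\to3\to1$ shows that $\iota(\xi)\in X^\infty_{S_1}$. The closed walks $1\to2\to1$ and $1\to3\to1$ apply $\sigma_1$ and $\pi$. Each $\sigma_j$ is conjugate to $\sigma_1$ by a power of $\pi$, and $\pi^h$ is the identity. Thus every product of the $\sigma_j$ is applied by a closed walk at $S_1$, and (13) gives $\xi\in C$. This proves the claim.

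Let $e$ be the arc $2\to1$, and put $L_i(x)=100\,(z^e_i(x)-z^e_{m+i}(x))$ for $i=1,\dots,s$. Then $L(\phi_{S_1}(\xi,g))=\xi$. The second part follows from the claim, (14) and Proposition 8.

If $C=\emptyset$, then the decreasing compact sets $X^t_{S_1}$ have empty intersection, so one of them is empty. For this $t$, no point of $P^t$ has $x_1=0$. By Proposition 1, no point of $P^{t+1}$ has $0\le x_1<1$. Hence $P^{t+1}=H$ by (14). □

**Theorem 2** *There is a computable sequence of pure integer programs with relaxations $P_N$, having a common box, objective and integer hull, with the following properties. Three variables range over $\{-2,-1,0,1\}$, all others are binary, and the bounds are tight. The LP value is $0$ and the optimal value is $1$.*

*(1) If the $N$-th Turing machine halts on empty input, then $P_N^t$ is the integer hull for some $t$.*

*(2) Otherwise the process does not terminate, and the minimum over $P_N^\infty$ is $0$.*

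*Proof* Take $s=1$. For each $N$, enumerate the inequalities $\xi\ge q$ for all rational $q<1/\sqrt2$. Add the inequality $-1\ge0$ if machine $N$ halts. This defines a family (11) with $C_N=\emptyset$ in the halting case and $C_N=[1/\sqrt2,1]$ otherwise.

Apply Proposition 10 with objective $x_1$. The halting case follows from its third part. In the other case, $P_N^\infty\cap\{x_1=0\}$ is nonempty, so the minimum is $0$. Moreover, a rational linear image of this set has an irrational endpoint. Hence $P^\infty_N$ is not a rational polytope, and the process does not terminate. Remark 1 makes the bounds tight. □

In particular, termination is undecidable in a fixed dimension. Also, no computable function of the input size bounds the number of rounds on those programs for which GCS cuts reach the integer hull. Otherwise we could compute that many rounds and decide the halting problem.

**Theorem 3** *A real number $\omega$ equals $\min\{c^Tx:x\in P^\infty\}$ for some feasible program (1) if and only if it is left-computable. Every such number arises from a pure integer program with tight bounds, three four-valued variables and otherwise binary variables.*

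*Proof* The minima over the polytopes $P^t$ form a computable nondecreasing sequence of rationals. By compactness, they converge to the minimum over $P^\infty$. This proves necessity.

Let $\omega$ be left-computable. Since the objective can be scaled, we may assume that $|\omega|<1$. Apply Proposition 10 to the effectively closed set $[\omega,1]$, and take the objective $L(x)+101x_1$. Its minimum over $P^\infty\cap\{x_1=0\}$ is $\omega$, and it is at least $1$ on $B\cap\{x_1=1\}$.

Let $x\in P^\infty$ with $0<x_1<1$. The compact set of witnesses for the pair $(1,0)$ meets every $P^t$, and hence meets $P^\infty$. So $x$ is a convex combination of a point of $P^\infty\cap\{x_1=0\}$ and a point of $B\cap\{x_1=1\}$. Its objective value is therefore at least $\omega$. Remark 1 completes the proof. □

*Remark 2* The split and lift-and-project closures commute with passing to a face of $P$; see [21] for a study of this property. The GCS closure does not. In Proposition 10, the face $F=P\cap\{x_1=0\}$ has $G(F)=\emptyset$, because $x_2=0.1$ on $F$. Yet $G(P)\cap F\ne\emptyset$ whenever $C_N\ne\emptyset$. The simulation rests on this dependence of one face on another.

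## 6 Conclusion and future work

We have determined which sets the GCS limit can cut out of a face of the relaxation, and which dual bounds it can give. The classical rule, with $r=0$, always stops after $p$ rounds. In the programs of Theorem 1(c), only $r=0$ and $r=1$ occur, and this already produces every effectively closed compact convex set. Two non-binary variables are necessary and sufficient for this behavior.

Two questions remain open. First, our proof that termination is undecidable uses three non-binary variables, and we do not know whether two suffice. Second, our aggregations do not use slack variables, unlike those of [22]. If a slack variable is added for each original row, the point $q$ behind (4) is restricted to $P$ instead of $B$. The construction of Sect. 4 does not cover this variant, and it would be interesting to know whether its limit can be equally complicated.
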